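# Excess Risk Bounds for Multi-Task Learning with Extra Features

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A common way to learn many tasks together is to pass all inputs through one linear preprocessor that keeps only a few features. Maurer [11] proved dimension-free bounds for shared preprocessors, and Tewari [14] studied localized excess risk bounds for strongly convex losses. Tewari's analysis rests on the hypothesis that the class of multi-classifiers is convex. The class with $k$ features violates this hypothesis, because the average of two of its members generally needs $2k$ features. We ask what lies in between. *If the learner may use $r$ features and must compete with a class that uses $k$, how small can its excess risk be?*

The known bounds for shared subspaces that hold for arbitrary distributions have square-root rates [12]. Faster multi-task rates assume a Bernstein condition [16], or that the optimal predictors really lie in a common subspace [4, 5, 7]. For a single task, fast rates for feature learning hold beyond a distribution-dependent sample size [6]. The two ends of our question are essentially understood. Non-convexity forces slow rates on a learner that stays in the class [9, 13]. Audibert's star algorithm [1, 10, 15] restores fast rates by mixing two members, which here takes $2k$ features. Extra rank has been studied as a computational resource [8], but we know of no sharp statistical rates for $k<r<2k$.

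Suppose there are $m$ tasks with $n$ examples each. Put $N=mn$ and $q=2k-r$, and regard $k$ as fixed. Our first result is that, for strongly convex Lipschitz losses, every extra feature changes the exponent. When $k<r<2k$, the worst-case excess risk against a class of $2^B$ multi-classifiers has order

$$\left(\frac BN\right)^{\frac{q+1}{2q+1}},$$

provided $m/B$ is at least $n$ and at least a constant (Theorems 4 and 5). The worst case is taken over classes and losses as well as distributions.

Our second result concerns the whole $k$-feature class on $\mathbb R^d$, with bounded features and the square loss. Let $d_*=\min(d,m)\ge 2k$ and $d\le N$. For the worst input set, and up to factors $\log N$ and $m^{\varepsilon}$, the minimax excess risk is

$$\Psi=\frac{d+m}{N}+\begin{cases}(d_*/N)^{1/2}, & r=k,\\ \min\{(d_*/N)^{2/3},\ d_*/n\}, & k<r\le 2k-2,\\ \min\{(d_*/N)^{3/4},\ d_*/n\}, & k<r=2k-1,\\ 0, & r\ge 2k\end{cases}\tag{1}$$

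(Theorems 6 and 8). For $d=m=n$ the four rates are $n^{-1/2}$, $n^{-2/3}$, $n^{-3/4}$ and $n^{-1}$. For $d\le m$ and large $n$, one extra feature already gives a rate proportional to $1/n$. With fewer than $2k$ features, however, that rate is $d/n$, the same as for learning each task alone.

We now fix the setting. Inputs lie in a known subset $\mathcal X$ of the unit ball of a Hilbert space $H$, and labels lie in $\{+1,-1\}$. Each task has its own arbitrary distribution, and all $N$ examples are independent. A preprocessor with $k$ features is a bounded linear map $T:H\to\mathbb R^k$. By polar decomposition, these give the same predictors as symmetric operators of rank at most $k$. Write $|T|=\sup_{x\in\mathcal X}\|Tx\|$ and

$$\mathcal V_k=\{(T^\top v_1,\dots,T^\top v_m):\ |T|\le1,\ \max_l\|v_l\|\le1\}\subseteq H^m .$$

Since $|T|\le\|T\|_{HS}$, our upper bounds cover the Hilbert-Schmidt constraint of [11, 14]. Our lower bounds hold under $\|T\|_{HS}\le1$ only where we say so.

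A tuple $\mathbf w\in H^m$ predicts $\langle w_l,x\rangle$ on task $l$. A *learner with $r$ features* is any rule, possibly randomized, whose output spans at most $r$ dimensions. The lower bounds put no limit on the norm of the output. The learners we construct predict in $[-2,2]$, and we make no claim about their running time. The loss $\phi$ satisfies the following for all labels $y$ and all $u,u'\in[-2,2]$.

**Assumption 1** For some $C>0$, $\ \frac12\phi(u,y)+\frac12\phi(u',y)-\phi(\frac{u+u'}2,y)\ge C|u-u'|^2$.

**Assumption 2** For some $L>0$, $\ |\phi(u,y)-\phi(u',y)|\le L|u-u'|$.

These are the assumptions of [14], restricted to an interval because no loss satisfies both on $\mathbb R$. A third is used only where stated.

**Assumption 3** The derivative of $\phi(\cdot,y)$ is $\Lambda$-Lipschitz on $[-2,2]$.

Let $R_l(w)=\mathbb E\,\phi(\langle w,x^l\rangle,y^l)$ and $R(\mathbf w)=\frac1m\sum_lR_l(w_l)$, and let $\hat R$ be the empirical version of $R$. Set

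$$\mathcal D(\mathbf w,\mathbf z)=\frac1m\sum_{l=1}^m\mathbb E\langle w_l-z_l,x^l\rangle^2,\qquad \Delta(\mathbf w,\mathbf z)=\big|(R-\hat R)(\mathbf w)-(R-\hat R)(\mathbf z)\big| .$$

Then $\sqrt{\mathcal D}$ is a pseudometric, and Assumption 1 gives

$$R\Big(\frac{\mathbf w+\mathbf z}2\Big)\le\frac{R(\mathbf w)+R(\mathbf z)}2-C\,\mathcal D(\mathbf w,\mathbf z).\tag{2}$$

Constants written $c$ or hidden in $\lesssim$ and $\asymp$ depend only on $k,C,L,\Lambda$ unless indicated.

## 2 Results for Excess Risk

Nets of tuples are taken in the distance $\max_l\sup_{x\in\mathcal X}|\langle w_l-z_l,x\rangle|$.

**Lemma 1.** *Let $\mathcal U$ be a fixed set of tuples that predict in $[-2,2]$, with a $1/N$-net of size $\mathcal N$. Let $x\ge0$ and $\xi=(\log(2\mathcal N)+x)/N$. With probability $\ge1-e^{-x}$,*

$$\Delta(\mathbf w,\mathbf z)\le c\big(\sqrt{\xi\,\mathcal D(\mathbf w,\mathbf z)}+\xi\big)\qquad\text{for all }\mathbf w,\mathbf z\in\mathcal U.\tag{3}$$

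*Proof.* For a fixed pair, the $N$ loss differences are independent and bounded by $4L$. Their variances sum to at most $L^2N\mathcal D(\mathbf w,\mathbf z)$. Apply Bernstein's inequality to every pair in the net. Passing to the net changes $\Delta$ by at most $4L/N$ and $\sqrt{\mathcal D}$ by at most $2/N$. □

We next define a substitute for mixing that needs only $r$ features, where $k<r\le2k$. Let $\mathbf w,\mathbf w'\in\mathcal V_k$, and fix an admissible factorization $w'_l=T^\top v_l$. Let $E$ be a uniformly random $(r-k)$-dimensional subspace of $\mathbb R^k$, with projection $P_E$.

Given $0<\tau\le1$, *accept* task $l$ if the tangent of the angle between $v_l$ and $E$ is at most $\tau$. For $0\le\alpha\le1/2$ define $\mathbf z^\alpha$ by

$$z^\alpha_l=\begin{cases}(1-\alpha)w_l+\alpha T^\top\tilde v_l,& l\text{ accepted},\\ w_l,&\text{otherwise,}\end{cases}\qquad \tilde v_l=\frac{\|v_l\|^2}{\|P_Ev_l\|^2}\,P_Ev_l .$$

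If $v_l=0$, measure the angle from a fixed unit vector and put $\tilde v_l=0$. Every $z_l^\alpha$ lies in $\operatorname{span}(\mathbf w)+T^\top E$, which has dimension at most $r$.

All tasks have the same acceptance probability $\pi$, and $\pi\asymp\tau^q$. Indeed, for $q\ge1$ the squared sine of the angle has the $\mathrm{Beta}(q/2,(k-q)/2)$ law, and for $q=0$ the angle is zero.

**Lemma 2.** *Suppose $R(\mathbf w')\le R(\mathbf w)$, and let $\theta^2=\mathcal D(\mathbf w,\mathbf w')$.*

*(a) $R(\mathbf w)-\mathbb E_ER(\mathbf z^\alpha)\ge\pi\alpha(2C\theta^2-L\tau)$.*

*(b) Under Assumption 3, $R(\mathbf w)-\mathbb E_ER(\mathbf z^\alpha)\ge\pi\alpha(2C\theta^2-\Lambda\alpha\tau^2/2)$.*

*(c) For some $l$, replacing only $w_l$ by $(w_l+w_l')/2$ lowers $R$ by at least $C\theta^2/m$.*

*Proof.* Let $\mathbf w^\alpha=(1-\alpha)\mathbf w+\alpha\mathbf w'$. By (2), $R(\mathbf w^{1/2})\le R(\mathbf w)-C\theta^2$. Some task improves by at least the average amount, which proves (c). By convexity of the loss, $R(\mathbf w^\alpha)\le R(\mathbf w)-2\alpha C\theta^2$.

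For an accepted task, $z^\alpha_l=w_l^\alpha+\alpha T^\top(\tilde v_l-v_l)$. The vector $\tilde v_l-v_l$ is orthogonal to $v_l$ and has norm at most $\tau$. Hence $R_l(z_l^\alpha)\le R_l(w_l^\alpha)+L\alpha\tau$. Since $\pi$ does not depend on $l$, averaging over $E$ and $l$ gives (a).

The orthogonal map that fixes $v_l$ and negates $v_l^\perp$ preserves the law of $E$ and the acceptance of $l$. It also negates $\tilde v_l-v_l$. So this vector has mean zero given acceptance. Under Assumption 3, the error $L\alpha\tau$ therefore improves to $\Lambda\alpha^2\tau^2/2$ in conditional expectation. This gives (b). □

Unbiased rounding of this kind goes back to Maurey's empirical method. Here it is applied only to the tasks for which it is accurate. Our learners follow the two-step pattern of the star algorithm [1], and the next lemma handles the second step.

**Lemma 3.** *Let $\mathcal S\ni\hat{\mathbf w}$ be a compact set of tuples that predict in $[-2,2]$, closed under $\mathbf z\mapsto(\mathbf z+\hat{\mathbf w})/2$. Suppose (3) holds on $\mathcal S$. Let $G=R(\hat{\mathbf w})-\min_{\mathcal S}R$, and let $\tilde{\mathbf w}$ minimize $\hat R$ over $\mathcal S$. Then*

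$$R(\tilde{\mathbf w})\le R(\hat{\mathbf w})-G/2+c\xi .$$

*Proof.* By (2), every $\mathbf z\in\mathcal S$ satisfies $C\mathcal D(\mathbf z,\hat{\mathbf w})\le G+(R(\mathbf z)-R(\hat{\mathbf w}))/2$. Let $\mathbf z^*$ minimize $R$ over $\mathcal S$, and put $e=R(\tilde{\mathbf w})-R(\mathbf z^*)$. Then $\mathcal D(\tilde{\mathbf w},\mathbf z^*)\lesssim e+G$, so $e\le\Delta(\tilde{\mathbf w},\mathbf z^*)\le(e+G)/3+c\xi$. Rearranging proves the claim. □

**Theorem 4.** *Let $k<r<2k$, let $\mathcal V\subseteq\mathcal V_k$ be finite, and put $\zeta=\log(2|\mathcal V|)/N$. Under Assumptions 1 and 2, some learner with $r$ features satisfies, for all task distributions,*

$$\mathbb ER(\tilde{\mathbf w})-\min_{\mathcal V}R\lesssim\min\big\{\zeta^{\frac{q+1}{2q+1}},\ m\zeta\big\}+\frac{\log N}N .$$

*Proof.* We may assume $\zeta\le1$. Let $\hat{\mathbf w}$ and $\mathbf w^*$ minimize $\hat R$ and $R$ over $\mathcal V$, and put $\theta^2=\mathcal D(\hat{\mathbf w},\mathbf w^*)$. Let $\Xi$ be the least $\xi$ for which (3) holds on $\mathcal V$. Lemma 1 gives $\mathbb E\,\Xi\lesssim\zeta$, and

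$$R(\hat{\mathbf w})-R(\mathbf w^*)\le c(\theta\sqrt\Xi+\Xi).$$

Draw $E$ independently of the data and set $\tau=\zeta^{1/(2q+1)}$. For each $\mathbf w'\in\mathcal V$, take the segment $\{\mathbf z^\alpha\}$ built from $\hat{\mathbf w}$ and $\mathbf w'$. Take also the $m$ segments that move a single task from $\hat w_l$ to $(\hat w_l+w'_l)/2$. Let $\mathcal S$ be the union of all these segments, and output a minimizer $\tilde{\mathbf w}$ of $\hat R$ over $\mathcal S$.

Given $E$, the set $\mathcal S$ lies in a fixed union of $(m+1)|\mathcal V|^2$ segments. Lemma 1 with $x=\log N$ and Lemma 3 therefore give

$$\mathbb ER(\tilde{\mathbf w})-R(\mathbf w^*)\le\mathbb E\big[c\theta\sqrt\Xi-\tfrac12\mathbb E_EG\big]+c\Big(\zeta+\frac{\log N}N\Big).$$

For $\gamma>0$ and $s,\Xi\ge0$, maximizing over $\theta$ shows that

$$c\theta\sqrt\Xi-\tfrac12\gamma(\theta^2-s)\lesssim\Xi/\gamma+\gamma s.\tag{4}$$

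Lemma 2(a) with $\mathbf w'=\mathbf w^*$ and $\alpha=1/2$ gives $\mathbb E_EG\ge\gamma(\theta^2-s)$ with $\gamma\asymp\tau^q$ and $s\asymp\tau$. The resulting bound is $\zeta\tau^{-q}+\tau^{q+1}\asymp\zeta^{(q+1)/(2q+1)}$. Lemma 2(c) gives $\gamma=C/m$ and $s=0$, and hence the bound $m\zeta$. □

The lower bounds follow Assouad's method. The distributions are indexed by independent uniform signs, and $\bar\omega$ denotes the posterior mean of a sign $\omega$. Unused tasks always receive the input $0$.

Suppose that flipping $\omega$ only switches the means of certain labels between $\mu+\delta$ and $\mu-\delta$, where $|\mu|\le1/2$ and $\delta\le1/4$. Each such label contributes at most $10\delta^2$ to the Kullback-Leibler divergence. Also, $\mathbb E|\bar\omega|$ is the total variation distance between the two conditional laws of the data. If the expected number of such labels is at most $N_0$, convexity and Pinsker's inequality give

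$$20N_0\delta^2\le1\quad\Longrightarrow\quad\mathbb E|\bar\omega|\le1/2.\tag{5}$$

We also use that, for $F=f_1^2+f_2^2$ and $b\ge0$, the bound $|f_1+f_2|\le1+F/2$ implies

$$F-2-2b|f_1+f_2|\ge(1-b)(F-2)-4b.\tag{6}$$

**Theorem 5.** *Let $k<r<2k$. There are a loss satisfying Assumptions 1 and 2 and an integer $m_0$, both depending only on $k$, with the following property. For each integer $1\le B\le m/m_0$ there are $\mathcal X\subseteq\mathbb R^{2kB}$ and $\mathcal V\subseteq\mathcal V_k$ with $|\mathcal V|=2^B$ such that every learner with $r$ features has, for some task distributions,*

$$\mathbb ER(\tilde{\mathbf w})-\min_{\mathcal V}R\gtrsim\min\Big\{\Big(\frac BN\Big)^{\frac{q+1}{2q+1}},\ \frac1{n\log(m/B)}\Big\}.$$

*For $B=1$ the two preprocessors have Hilbert-Schmidt norm $1$.*

When $m/B\ge n$, the minimum has the order of its first term, and Theorems 4 and 5 agree up to constants.

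*Proof.* First let $B=1$ and $M=\lfloor m/2\rfloor$. Choose unit vectors $a_1,\dots,a_M\in\mathbb R^k$ such that, for every orthogonal projection $\Pi$ of rank $s\in\{1,q\}$ and every $h>0$,

$$\frac1M\#\{j:\|\Pi a_j\|\le h\}\lesssim h^s+\frac{\log M}M.\tag{7}$$

Independent uniform vectors will do. For a class of sets of VC dimension $V$, the relative deviation inequality [2, Theorem 5.1] shows that, with positive probability, every empirical frequency is at most twice the true probability plus $O(V\log M/M)$. The sets in (7) have probability $\lesssim h^s$. They are defined by quadratic inequalities, so $V\lesssim1$.

We use the loss $\psi(u,y)=|u-y|+(u-y)^2$, inputs in $\mathbb R^k\oplus\mathbb R^k$ of norm at most $\sqrt2$, and the preprocessors $T_\omega(x_1,x_2)=x_1+\omega x_2$ for $\omega=\pm1$. To obtain the stated normalization, divide the inputs by $\sqrt2$, divide $T_\omega$ by $\sqrt{2k}$, and take $\phi(u,y)=\psi(2\sqrt k\,u,y)$.

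Write $u[\sigma]$ for the copy of $u\in\mathbb R^k$ in summand $\sigma\in\{1,2\}$, and let $\bar\sigma=3-\sigma$. Let $O_j$ be an orthonormal basis of $a_j^\perp$. Tasks come in pairs, and task $(j,\sigma)$ has the following distribution.

- With probability $1/2$, the label is $1$. The input is uniform over $a_j[\sigma]$ and the vectors $a_j[\sigma]+u[\sigma']$, for $u\in O_j$ and $\sigma'\in\{1,2\}$.
- With probability $p$, the input is $a_j[\bar\sigma]$ and the label has mean $\delta\omega$, where $\delta\le1/4$.
- Otherwise the input is $0$ and the label is uniform.

The class $\mathcal V$ consists of the two tuples $w^\omega_{j\sigma}=a_j[\sigma]+\omega a_j[\bar\sigma]$. They arise from $T_\omega$ with $v_{j1}=a_j$ and $v_{j2}=\omega a_j$.

Write the learner's output as

$$z_{j\sigma}=a_j[\sigma]+f_{j\sigma}a_j[\bar\sigma]+g_{j\sigma},\qquad g_{j\sigma}\perp a_j[\bar\sigma].$$

Put $e_j=\max_\sigma\|g_{j\sigma}\|$ and $F_j=f_{j1}^2+f_{j2}^2$. On inputs of the first kind, $\mathbf w^\omega$ has no loss, while the learner's two risks add up to at least $c_1e_j$. On inputs of the second kind, $\mathbb E\psi(f,y)\ge f^2+2-3\delta\omega f$, with equality for $|f|\le1$. Apply (6) with $b=\frac32\delta|\bar\omega|\le\frac12$. The posterior expected excess risk of pair $j$ is at least

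$$X_j+6p\delta(1-|\bar\omega|),\qquad\text{where }X_j=c_1e_j+p(1-b)(F_j-2)\ge-2p .$$

We claim that, for small enough $p$ and large enough $M$,

$$\frac1M\sum_jX_j\ge-c_2\,p\Big(p^q+\frac{\log M}M\Big).\tag{8}$$

By (7), there is a constant $h_0\in(0,1]$ such that every unit vector $u$ has $|\langle u,a_j\rangle|\ge h_0$ for at least half of the $j$. Put $\eta=h_0/20$. The output spans at most $2k-q$ dimensions, so some $q$-dimensional subspace $W$ is orthogonal to it.

Suppose $W$ contains a unit vector $(u_1,u_2)$ with $\|u_2\|<\eta$. Then $\|u_1\|\ge1/2$, and orthogonality to $z_{j1}$ gives $h_0/2\le\eta|f_{j1}|+e_j$ for at least half of the $j$. For these, either $e_j\ge h_0/4$ or $|f_{j1}|\ge5$. In both cases $X_j\ge2p$ when $p$ is small, so the left side of (8) is non-negative.

Otherwise $\|u_2\|\ge\eta\|(u_1,u_2)\|$ throughout $W$. The vectors $u_2$ then form a $q$-dimensional subspace, whose projection we call $\Pi$. If $X_j<0$, then $s_j=1-F_j/2$ is positive and $e_j\le2ps_j/c_1$. Moreover $1-f_{j1}f_{j2}\ge s_j$ and

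$$\big\|z_{j2}-f_{j2}z_{j1}-(1-f_{j1}f_{j2})a_j[2]\big\|\le3e_j .$$

Taking inner products with vectors of $W$ gives $\|\Pi a_j\|\le3e_j/(\eta s_j)\lesssim p$. Now (7) bounds the fraction of $j$ with $X_j<0$, and (8) follows.

Choose

$$p=c_3\min\Big\{N^{-\frac1{2q+1}},\ \frac{M^2}{N\log^2M}\Big\},\qquad\delta=c_2\Big(p^q+\frac{\log M}M\Big).$$

For small $c_3$ and large $m_0$ we have $\delta\le1/4$ and $20Np\delta^2\le1$. By (5) and (8), the expected excess risk per pair is at least $2p\delta$. This is at least a constant times $\min\{N^{-(q+1)/(2q+1)},1/(n\log m)\}$.

For general $B$, place $B$ copies of the construction on orthogonal subspaces, each with $\lfloor m/B\rfloor$ tasks and its own sign. The sum of their preprocessors has $k$ features and satisfies $|T|\le1$. The learner's output, projected to one copy, spans at most $r$ dimensions. The data of the other copies act as independent randomness. So the bound just proved applies to each copy. □

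We turn to the whole class $\mathcal V_k$. From here on, $H=\mathbb R^d$, $\mathcal X$ is compact, $d_*=\min(d,m)\ge2k$, $d\le N$ and $r\ge k$.

**Theorem 6.** *Under Assumptions 1–3, some learner with $r$ features satisfies, for all task distributions,*

$$\mathbb ER(\tilde{\mathbf w})-\min_{\mathcal V_k}R\lesssim\Psi\log N,$$

*with $\Psi$ as in (1). Without Assumption 3, the same holds with $(q+1)/(2q+1)$ in place of the exponents $2/3$ and $3/4$.*

*Proof.* We may assume that $r\le2k$ and that $\mathcal X$ spans $H$. Let $\hat{\mathbf w}$ and $\mathbf w^*$ minimize $\hat R$ and $R$ over $\mathcal V_k$, and put $\theta^2=\mathcal D(\hat{\mathbf w},\mathbf w^*)\le4$. If $r=k$, output $\hat{\mathbf w}$. Otherwise minimize $\hat R$ over

$$\mathcal S=\{(\alpha_l\hat w_l+S^\top u_l)_{l\le m}:\ \alpha_l\in[0,1],\ S:H\to\mathbb R^{r-k},\ |S|\le1,\ \|u_l\|\le1\}.$$

The union of these sets over $\hat{\mathbf w}\in\mathcal V_k$ is a Lipschitz image of a product of norm balls of total dimension $\lesssim d+m$. So, with probability $\ge1-1/N$, (3) holds on this union with $\xi\asymp(d+m)\log N/N$.

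If $d\le m$, take a $1/N$-net of the preprocessors, and for each net point let the $v_l$ vary freely. If $d>m$, take a net of the $(v_l)$ and let $T$ vary. Either way we obtain $\exp(O(d_*\log N))$ convex subsets $\mathcal F$ of $\mathcal V_k$, and every member of $\mathcal V_k$ is within $1/N$ of one of them. Let $\mathbf w_{\mathcal F}$ minimize $R$ over $\mathcal F$. With probability $\ge1-1/N$, (3) holds on the finite set $\{\mathbf w_{\mathcal F}\}\cup\{\mathbf w^*\}$ with $\zeta\asymp d_*\log N/N$ in place of $\xi$. We may assume $\zeta\le1$.

Pick $\mathcal F$ and $\mathbf w\in\mathcal F$ within $1/N$ of $\hat{\mathbf w}$, and let $e=R(\mathbf w)-R(\mathbf w^*)$. As in [14, Lemma 2], convexity of $\mathcal F$ and (2) give $2C\mathcal D(\mathbf w,\mathbf w_{\mathcal F})\le R(\mathbf w)-R(\mathbf w_{\mathcal F})\le e$. Therefore

$$e\le L/N+\Delta(\mathbf w,\mathbf w_{\mathcal F})+\Delta(\mathbf w_{\mathcal F},\mathbf w^*)\lesssim\xi+\sqrt{\xi e}+\theta\sqrt\zeta .$$

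Thus $R(\hat{\mathbf w})-R(\mathbf w^*)\lesssim\xi+\theta\sqrt\zeta$, which settles $r=k$. For $r>k$, Lemma 3 gives

$$R(\tilde{\mathbf w})-R(\mathbf w^*)\le c\xi+c\theta\sqrt\zeta-G/2 .$$

The set $\mathcal S$ contains every tuple that Lemma 2 builds from $\hat{\mathbf w}$ and $\mathbf w^*$, because $\alpha\|\tilde v_l\|\le1$ for accepted tasks. As in Theorem 4, parts (a) and (c) of that lemma, together with (4), bound $c\theta\sqrt\zeta-G/2$ by a constant times $\min\{\zeta^{(q+1)/(2q+1)},m\zeta\}$. This includes $q=0$.

Under Assumption 3, part (b) gives the further bound $\zeta/(\alpha\tau^q)+\alpha^2\tau^{q+2}$. Taking $\tau=1$ and $\alpha=\zeta^{1/3}/2$ yields $\zeta^{2/3}$. For $q=1$, taking $\tau=\zeta^{1/4}$ and $\alpha=1/2$ yields $\zeta^{3/4}$. The exceptional events add $O(1/N)$ to the expectation. □

Independent copies, as in Theorem 5, give nothing above $1/n$, because the learner can reuse its extra features in every copy. To prevent this, we let each task test the coordinates of other tasks, at all scales of a tree.

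Let $q\in\{1,2\}$ with $q<k$. Consider a complete $K$-ary tree of depth $\ell\ge1$ with a unit vector of $\mathbb R^k$ at each leaf. Call it *spread*, with parameters $1\le D<K$ and $\Gamma_0,\dots,\Gamma_{\ell-1}\ge1$, if the following holds at every node of depth $h<\ell$. Given any $D+1$ of its children, there are distinct children $\nu_1,\dots,\nu_k$ such that:

- the first $k+1-q$ of them are among the given children;
- every matrix whose $i$th column is the vector of a leaf at or below $\nu_i$ has an inverse of norm at most $\Gamma_h$.

For such a tree put

$$\kappa=(D/K)^\ell,\qquad A=6K\sqrt\ell\,\sum_{h<\ell}(D/K)^{h/2}\,\Gamma_h .$$

**Lemma 7.** *Suppose there is a spread tree with $K$ a power of two, $K^\ell\le m/2$ and $\kappa\le1/8$. Let $0<\lambda\le1$. For the square loss there is an input set on which every learner with $2k-q$ features has worst-case expected excess risk*

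$$\gtrsim\min\Big\{\frac{\lambda^2\kappa^2}{A^2},\ \frac{d_*}{\kappa N}\Big\},$$

*even against the members of $\mathcal V_k$ with $\|T\|_{HS}\le\lambda\sqrt{2kd_*}$.*

*Proof.* Let $M$ be the largest power of two that is at most $m/2$. Let $B\asymp d_*$ be the largest power of two that is at most $\min\{d/(2k),M\}$. Take $B$ orthogonal blocks $\mathbb R^k\oplus\mathbb R^k$ in $H$, each with its own sign.

Distribute $M$ pairs of tasks evenly over the blocks, and also evenly over the leaves. Pair $j$ inherits the vector $a_j$ of its leaf and the sign $\omega_j$ of its block. Write $u[j,\sigma]$ for the copy of $u$ in summand $\sigma$ of that block, and let $O_j$ be an orthonormal basis of $a_j^\perp$. Task $(j,\sigma)$ has the following distribution.

| Probability | Input | Label mean |
|---|---|---|
| $1/4$ | $a_j[j,\sigma]$ | $\lambda$ |
| $1/4$ | $u[j,\sigma']$ | $0$ |
| $1/4$ | $u[j',\sigma']$ | $0$ |
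| $p$ | $a_j[j,\bar\sigma]$ | $\lambda\delta\omega_j$ |
| $1/4-p$ | $0$ | $0$ |

Here $u\in O_j$ and $\sigma'\in\{1,2\}$ are uniform. To draw $j'$, choose $h\in\{0,\dots,\ell-1\}$ uniformly, and then choose a uniform pair below the depth-$h$ ancestor of $j$.

The comparator uses $T(x_1,x_2)=\lambda(x_1+\omega x_2)$ on a block with sign $\omega$, together with $v_{j1}=a_j$ and $v_{j2}=\omega_ja_j$. On the inputs above, $|T|=\lambda$, and $\|T\|_{HS}=\lambda\sqrt{2kB}$. It predicts the label mean in every row but the fourth, where it predicts $\lambda\omega_j$.

Write the learner's output as $\lambda\mathbf z$. Define

$$f_{j\sigma}=\langle z_{j\sigma},a_j[j,\bar\sigma]\rangle,\qquad s_j=\big(1-(f_{j1}^2+f_{j2}^2)/2\big)_+,$$

$$g(j,j')^2=\sum_{\sigma,\sigma'}\sum_{u\in O_j}\langle z_{j\sigma},u[j',\sigma']\rangle^2,\qquad e_j^2=g(j,j)^2+\sum_\sigma\big(\langle z_{j\sigma},a_j[j,\sigma]\rangle-1\big)^2 .$$

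Thus $s_j$ measures how much pair $j$ hedges between the two signs, while $g$ and $e$ measure errors on the other inputs. For a node $\nu$, let $Q_\nu$ be the mean of $e_j^2+g(j,j')^2$ over independent uniform $j,j'$ below $\nu$. Put

$$Q=\frac1\ell\sum_{h<\ell}K^{-h}\sum_{\nu\text{ at depth }h}Q_\nu .$$

We claim that the rank constraint implies

$$\frac1M\sum_js_j\le A\sqrt Q+\kappa.\tag{9}$$

The proof of (9) is modelled on the broad–narrow decomposition of Bourgain and Guth [3]. Fix $\nu$ at depth $h<\ell$ and write $\Gamma=\Gamma_h$. Order its children by the mean of $s_j$ below them, and let $s^\circ$ be the $(D+1)$st largest mean. Apply the spread property to the top $D+1$ children to obtain $\nu_1,\dots,\nu_k$.

Pick any pair $j_i$ below each $\nu_i$. The basis $(a_i^\dagger)$ dual to $(a_{j_i})$ satisfies $\|a_i^\dagger\|\le\Gamma$. Form the matrix of inner products of the outputs $z_{j_i\sigma}$ with the vectors $a^\dagger_{i'}[j_{i'},\sigma']$. On both sides, use $\sigma\in\{1,2\}$ for indices up to $k+1-q$, and only $\sigma=1$ for the remaining index, if there is one. This square matrix has size $2k+1-q$, so it is singular.

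For $i\ne i'$ we have $a_{i'}^\dagger\perp a_{j_i}$, so block $(i,i')$ has Frobenius norm at most $\Gamma g(j_i,j_{i'})$. Also $a_i^\dagger-a_{j_i}$ is orthogonal to $a_{j_i}$ and has norm at most $\Gamma$. So, writing $j=j_i$, the $i$th diagonal block is within $2\Gamma e_j$ of

$$\begin{pmatrix}1&f_{j1}\\ f_{j2}&1\end{pmatrix}\qquad\text{or}\qquad(1).$$

When $s_j>0$, the first matrix has determinant at least $s_j$ and norm at most $2$. Hence the least singular value of the diagonal block is at least $t_i=(s_j/2-2\Gamma e_j)_+$, where $s_j$ is replaced by $1$ for a $1\times1$ block.

If all $t_i$ are positive, divide block $(i,i')$ by $\sqrt{t_it_{i'}}$. The block-diagonal part now has least singular value at least $1$. Singularity forces the rest to have Frobenius norm at least $1$. Therefore

$$\prod_it_i\le\Gamma^2\sum_{i\ne i'}g(j_i,j_{i'})^2\prod_{i''\ne i,i'}t_{i''},$$

and this also holds if some $t_i$ is zero. Average over independent uniform choices of the $j_i$. Since $\sum_{i\ne i'}\mathbb E\,g(j_i,j_{i'})^2\le K^2Q_\nu$, we get $\min_i\mathbb Et_i\le\Gamma K\sqrt{Q_\nu}$. On the other hand, $\mathbb Et_i\ge s^\circ/2-2\Gamma\sqrt{KQ_\nu}$ for every $i$. Thus $s^\circ\le6K\Gamma_h\sqrt{Q_\nu}$.

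The mean of $s_j$ below $\nu$ is at most $s^\circ$ plus $1/K$ times the sum of the means below its top $D$ children. Iterate this from the root, retaining $D^h$ nodes at depth $h$, and use $s_j\le1$ at the leaves. This gives

$$\frac1M\sum_js_j\le\kappa+6K\sum_{h<\ell}\Gamma_hK^{-h}\sum_{\nu\text{ retained at depth }h}\sqrt{Q_\nu}.$$

By Cauchy-Schwarz, $K^{-h}$ times the inner sum is at most $(D/K)^{h/2}\sqrt{\ell Q}$. This proves (9).

Averaged over pairs, the first three rows of the table cost the learner at least $\lambda^2Q/(8k)$ more than the comparator. By (6) with $b=\delta|\bar\omega_j|$, the fourth row contributes a posterior expected excess of at least $p\lambda^2\big(4\delta(1-|\bar\omega_j|)-2s_j\big)$ for pair $j$. Choose

$$\delta=2\kappa,\qquad p=\min\Big\{\frac\kappa{8kA^2},\ \frac B{80N\lambda^2\kappa^2}\Big\}.$$

Then (5) applies with $N_0=Np/B$ and label shift $\lambda\delta$. By (9), the expected excess risk per pair is at least

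$$\lambda^2\,\mathbb E\Big[\frac Q{8k}-2pA\sqrt Q+2p\kappa\Big]\ge\lambda^2(2p\kappa-8kp^2A^2)\ge\lambda^2p\kappa .$$

Since $M>m/4$, the lemma follows. □

**Theorem 8.** *For the square loss and every $\varepsilon>0$, there is an input set $\mathcal X\subseteq\mathbb R^d$ on which every learner with $r$ features has, for some task distributions,*

$$\mathbb ER(\tilde{\mathbf w})-\min_{\mathcal V_k}R\ge c(k,\varepsilon)\,m^{-\varepsilon}\,\Psi .$$

*The factor $m^{-\varepsilon}$ can be omitted if $r=k$ or $r\ge2k$.*

*Proof.* It suffices to obtain each term of $\Psi$ separately.

For $m/N=1/n$, give all tasks the same unit input and label means $\delta\omega_l$, with $\delta^2=1/(20n)$. For $d/N$, draw inputs uniformly from the standard basis. Give the $i$th basis vector label mean $\delta\omega_i$ in all tasks, with $\delta^2=d/(20N)$. In both cases the regression functions belong to $\mathcal V_k$. By (5), the excess risk is at least $\delta^2(1-\mathbb E\bar\omega^2)\ge\delta^2/2$.

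Next let $r=k$. Take $B=\lfloor d_*/(k+1)\rfloor$ blocks of $k+1$ basis vectors, each with its own sign $\omega$. Give each block $\lfloor m/(B(k+1))\rfloor$ groups of $k+1$ tasks, with inputs uniform on that block. Within a group, let the matrix of label means, indexed by input and task, be

$$Y=\operatorname{diag}\big(1,\dots,1,\ \tfrac12+\delta\omega,\ \tfrac12-\delta\omega\big),\qquad\delta^2=\frac B{20N}.$$

Deleting the smallest diagonal entry in each block gives a member of $\mathcal V_k$, since the blocks can share the same $k$ features. Its squared Frobenius error per group is $(\frac12-\delta)^2$.

The learner's prediction matrix $Z$ for a group has a unit vector $u$ with $u^\top Z=0$. So $\|Z-Y\|_F^2\ge\|Yu\|^2$, which has posterior mean at least $\frac14+\delta^2-\delta|\bar\omega|$. By (5), the expected excess risk is $\gtrsim\delta\asymp\sqrt{d_*/N}$.

Finally let $k<r<2k$. Allowing more features only helps the learner, so we may assume $q\in\{1,2\}$. Appendix A constructs, for all large $K$ and all $\ell$, a spread tree with

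$$D\le c_0\log K,\qquad\Gamma_h=(c_0K^{1/q})^{h+1},$$

where $c_0=c_0(k)\ge1$. Fix a power of two $K=K(k,\varepsilon)$ so large that $8c_0^2\le K^\varepsilon$ and $D\le\min\{K^\varepsilon,K/8\}$. Put $J=K^\ell$. Then

$$\kappa=D^\ell/J,\qquad A^2\le c(k,\varepsilon)\,\ell^3(c_0^2D)^\ell J^{2/q-1}.$$

Since $\ell^3\le8^\ell$, Lemma 7 with $\lambda=1$ gives, whenever $J\le m/2$, the lower bound

$$c(k,\varepsilon)\,J^{-\varepsilon}\min\{J^{-1-2/q},\ d_*J/N\}.$$

Let $J_0=\min\{m/2,(N/d_*)^{q/(2q+2)}\}$. If $J_0\ge K$, take $J$ to be the largest power of $K$ not exceeding $J_0$. The bound is then at least $c(k,\varepsilon)m^{-\varepsilon}$ times

$$\frac{d_*J_0}N=\min\Big\{\frac{d_*}{2n},\ \Big(\frac{d_*}N\Big)^{\frac{q+2}{2q+2}}\Big\}.$$

The exponent is $3/4$ for $q=1$ and $2/3$ for $q=2$. If $J_0<K$, this quantity is at most $K/n$, and the bound $1/n$ already covers it. □

The loss of the multi-task advantage also holds with the Hilbert-Schmidt normalization of [14], and with no factor $m^{-\varepsilon}$, once $n$ is large.

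**Corollary 9.** *Let $k\ge2$, $2k\le d\le m$ and $n\ge m^{2k+4}$. Take the square loss, let $\mathcal X$ be the unit ball of $\mathbb R^d$, and compete with the members of $\mathcal V_k$ with $\|T\|_{HS}\le1$. Every learner with fewer than $2k$ features has worst-case expected excess risk $\gtrsim d/n$. Some learner with $2k$ features has expected excess risk $\lesssim(\log N)/n$.*

*Proof.* The upper bound follows from Theorem 6. For the lower bound take $q=1$ and a tree of depth one, with $K$ the largest power of two that is at most $m/2$. Give leaf $i$ the unit vector proportional to $(1,i/K,\dots,(i/K)^{k-1})$.

If $K\ge8k$, Lagrange interpolation shows that the tree is spread with $D=k-1$ and $\Gamma_0\lesssim m^{k-1}$. Hence $\kappa\asymp1/m$ and $A\lesssim m^k$. Lemma 7 with $\lambda^2=1/(2kd)$ gives a lower bound of order $\min\{d^{-1}m^{-2k-2},d/n\}=d/n$.

If $K<8k$, then $d\lesssim1$. The example for $1/n$ in Theorem 8 then suffices, since it has $\|T\|_{HS}\le1$. □

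Two cases remain open. We do not know whether the non-smooth exponents in Theorem 6 are sharp for the whole class, as they are for finite classes. Nor have we determined the analogue of (1) under $\|T\|_{HS}\le1$ for all $n$.

## Appendix A

We construct the spread trees used in Theorem 8. Let $q\in\{1,2\}$, $q<k$ and $\eta=K^{-1/q}$. Let $\mathcal P\subset[0,1]^{k-1}$ consist of the origin, the $k-1$ standard basis vectors, and $K-k$ independent uniform points.

The affine hull of any $k-q$ points has codimension at least $q$. Its $\eta$-neighborhood therefore meets the cube in volume at most $c\eta^q=c/K$. The probability that some $k-q$ points of $\mathcal P$ have $s$ other random points in this neighborhood is at most

$$K^k\binom Ks\Big(\frac cK\Big)^s\le\frac{K^kc^s}{s!}.$$

This is less than $1$ for some $s\lesssim\log K$. So we can fix $\mathcal P$ such that each of these neighborhoods contains at most $D=s+2k$ of its points.

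Given $D+1$ points of $\mathcal P$, let $y_1$ be any one of them. For $i=1,\dots,k-q$, let $y_{i+1}$ be the given point farthest from the affine hull of $y_1,\dots,y_i$. Each of these distances exceeds $\eta$. If $q=2$, the points chosen so far span a hyperplane. One of the $k$ deterministic points is at distance $\gtrsim1$ from it, and we take that point as $y_k$.

In the Gram-Schmidt basis, the matrix with columns $y_{i+1}-y_1$ is upper triangular. In its leading $(k-q)\times(k-q)$ part, each diagonal entry exceeds $\eta$. By the greedy choice, it is also the largest entry of its row in absolute value. So this part has an inverse of norm $\lesssim1/\eta$. When $q=2$, the last column is bounded and has diagonal entry $\gtrsim1$. In both cases the whole matrix has least singular value $\gtrsim\eta$.

Label the children of every node by the points of $\mathcal P$. Let $\rho=c'\eta\le1/2$ for a small constant $c'$. To the leaf reached through labels $y^{(1)},\dots,y^{(\ell)}$, assign the unit vector proportional to $(1,\beta)$, where

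$$\beta=\sum_{h=1}^\ell\rho^{h-1}y^{(h)}.$$

Consider a node at depth $h$ and leaves at or below its children $y_1,\dots,y_k$. Their points $\beta_1,\dots,\beta_k$ satisfy

$$\beta_{i+1}-\beta_1=\rho^h\big(y_{i+1}-y_1+O(\rho)\big).$$

For small enough $c'$, the matrix of these differences has least singular value $\gtrsim\rho^h\eta$.

Now take the matrix with columns $(1,\beta_i)$ and subtract the first column from the others. The result is block triangular, with diagonal blocks $1$ and the matrix of differences. Since the $\beta_i$ are bounded, the original matrix has an inverse of norm $\lesssim\rho^{-h}/\eta$, also after its columns are normalized. This is at most $(c_0K^{1/q})^{h+1}$ for a suitable $c_0(k)$, so the tree is spread with the stated parameters.
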